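# Bounds and ε-Optimal Policies for General Finite Undiscounted Stochastic Renewal Games

Claude

*Autonomous unpublished manuscript*

We treat two-person, zero-sum stochastic renewal games with finitely many states and actions, observed actions, and the long run average return per unit time as the criterion. No condition is imposed on the chain structure or on the form of the positive mean holding times. We show that an approximate solution of a single discounted game, if it passes a linear programming test, yields a bound on the undiscounted value and an explicit history-dependent policy that guarantees this bound. The test is always passed when the interest rate is small enough. This gives a successive approximation method with converging upper and lower bounds in every such game. For rational data, we use a recent search procedure of Asadi, Chatterjee, Ibsen-Jensen and Totzke to compute descriptions of ε-optimal policies for both players in time polynomial in the size of the game and log(1/ε).

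---

THIS PAPER is concerned with solving zero-sum stochastic renewal games (*SRGs*) on a state space $\Omega=\{1,\dots,N\}$. In state $i$, players 1 and 2 simultaneously pick actions $k$ and $l$ from finite sets $K(i)$ and $L(i)$. The system then moves to state $j$ with probability $P_{ij}^{k,l}$, after a holding time with finite mean $T_i^{k,l}>0$, and player 2 pays player 1 a reward with finite mean $q_i^{k,l}$. Both players observe the states and all past actions. When every holding time equals one, this is the ordinary stochastic game.

For the undiscounted criterion, Federgruen [8] gave successive approximation methods that solve $N$ matrix games per step. They deliver converging bounds on the value, together with policies that guarantee those bounds. They require at least the following two conditions:

(H1): both players have optimal stationary policies, and the value is the same in all states.

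(SEP): $T_i^{k,l}$ is the product of a factor depending on $(i,k)$ and a factor depending on $(i,l)$.

He left open the problem of an efficient algorithm without (SEP). Of the two conditions, (H1) is the more serious restriction, since holding times can be imitated by additional waiting states. Without (H1), good policies may have to remember the past, as in the Big Match of Blackwell and Ferguson [6]. Mertens and Neyman [13] proved that ε-optimal policies exist in every finite stochastic game. Their policies, however, use the solutions of the discounted games for arbitrarily small interest rates, and their proof rests on the Puiseux expansion of Bewley and Kohlberg [5]. A numerical method only ever sees finitely many interest rates.

Iterative methods with bounds have since been developed for irreducible games (Akian et al. [1]), for games with perfect information (Křetínský, Meggendorfer and Weininger [12]), and for reachability and safety games (Grobelna, Křetínský and Weininger [10]). For general games with rational data, Oliu-Barton [16] specifies in advance a worst-case interest rate at which the discounted value is close to the undiscounted one. Solan and Vieille [18] compute ε-optimal policies by semialgebraic methods, with no polynomial time bound.

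Recently Asadi, Chatterjee, Ibsen-Jensen and Totzke [3] showed that the *value* can be approximated in polynomial time. They expressly make no claim about policies. Miltersen [14] computes near-optimal policies for recursive games in output-polynomial time. He also reports on work of Peng, who approximates the value in polynomial time and computes stationary policies for reachability games. In recursive and reachability games, stationary policies suffice.

We prove three results, none of which needs (H1) or (SEP).

1. An approximate solution of *one* discounted game determines a system of linear inequalities with coefficients $0,\pm1$. Any solution of this system gives a bound on the undiscounted value in each state, and a policy in closed form that guarantees the bound. The system is solvable whenever the interest rate is below an explicit threshold (Theorem 1).
2. A modified value-iteration method, with this system as its stopping test, produces converging bounds and ε-optimal policies for both players in every finite SRG (Theorem 2).
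3. For rational data, descriptions of ε-optimal policies for both players can be computed in time polynomial in the size of the game and $\log(1/\epsilon)$ (Theorem 3).

To our knowledge these results are new even for ordinary stochastic games. Theorems 1 and 2 are proved from first principles and allow real data. Theorem 3 uses two subroutines from [3], which we state in full.

The starting point is the observation behind (SEP) in [8, Lemma 6]: multiplying the rows and columns of a matrix game by positive factors preserves the sign of its value. There it is used to remove holding times. Here it is used to compensate for a decrease in the interest rate, and the unknowns of our linear system are the exponents of the factors.

Several other ingredients are borrowed. Bounding a value by one-step inequalities goes back to Everett [7]. Policies whose weights are powers of a parameter appear in Frederiksen and Miltersen [9] and in Oliu-Barton [15], who used them for an elementary proof that the discounted values converge. The convex reweighting of gaps in Lemma 2 follows Asadi and Chatterjee [2] and [3]. The counter and the submartingale in Theorem 1(a) are adapted from [13].

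Section 1 fixes the notation and the criterion, in which averages are taken along each play. Section 2 develops the test, and Sections 3 and 4 give the two algorithms. The appendix, Section 5, treats the ratio of expectations used as the criterion in [8].

## 1. NOTATION AND PRELIMINARIES

We write $\operatorname{val}A$ for the value of a matrix game $A$, $\|\cdot\|$ for the maximum norm on $E^N$, and $\mathbf 1$ for the vector of ones. Inequalities between vectors or matrices are componentwise.

We may change the unit of time, rescale the rewards, and add to each reward a fixed multiple of the holding time. We therefore assume, and measure all errors on the scale where,

$$0\le q_i^{k,l}\le T_i^{k,l}\le 1. \tag{1}$$

Let $m$ be the largest size of an action set and $\theta=\min T_i^{k,l}$. Let $p$ be the least of $\theta$ and the positive transition probabilities, and put

$$\Delta=N(2m+1)^{N+1}.$$

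Let $i_n$, $\rho_n$ and $\tau_n$ be the state, reward and holding time of stage $n$. Given the past, the law of $(i_{n+1},\rho_n,\tau_n)$ depends only on the current state and actions. For arbitrary policies $\phi,\psi$ and initial state $i$, define

$$\underline g(\phi,\psi)_i=E_{\phi,\psi}\Big[\liminf_{M\to\infty}\ \sum_{n\le M}\rho_n\Big/\sum_{n\le M}\tau_n\Big], \tag{2}$$

and define $\overline g$ in the same way with lim sup.

Let $q_n,T_n$ be the means that belong to the state and actions of stage $n$. Apply the strong law of large numbers to each of the finitely many triples $(i,k,l)$. It shows that $\sum_{n\le M}(\rho_n-q_n)$ and $\sum_{n\le M}(\tau_n-T_n)$ are $o(M)$ almost surely. Since $T_n\ge\theta$, we may replace $\rho_n,\tau_n$ by $q_n,T_n$ in (2).

A policy $\phi$ of player 1 *guarantees* a vector $D$ if $\underline g(\phi,\psi)\ge D$ for all $\psi$. A policy $\psi$ of player 2 guarantees $U$ if $\overline g(\phi,\psi)\le U$ for all $\phi$. The game has *value* $g^*$ if, for each $\epsilon>0$, the players can guarantee $g^*-\epsilon\mathbf 1$ and $g^*+\epsilon\mathbf 1$ respectively. Policies that do so are *ε-optimal*.

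For $0<r\le1$ and $x\in E^N$, let $A_i(r,x)$ be the matrix with entries

$$A_i^{k,l}(r,x)=r\,(q_i^{k,l}-T_i^{k,l}x_i)+\sum_jP_{ij}^{k,l}(x_j-x_i), \tag{3}$$

and put $(Q_rx)_i=x_i+\tfrac12\operatorname{val}A_i(r,x)$.

LEMMA 1. *The operator $Q_r$ is monotone, maps $[0,1]^N$ into itself, and is a contraction with modulus $1-\theta r/2$. Its fixed point $x^r\in[0,1]^N$ satisfies*

$$\|x-x^r\|\le\max_i|\operatorname{val}A_i(r,x)|/(\theta r),\qquad x\in E^N. \tag{4}$$

*Moreover, $\|Q_rx-Q_{r'}x\|\le|r-r'|/2$ for $x\in[0,1]^N$.*

*Proof.* $(Q_rx)_i$ is the value of the matrix with entries

$$\tfrac12(1-rT_i^{k,l})x_i+\tfrac12\sum_jP_{ij}^{k,l}x_j+\tfrac12rq_i^{k,l}.$$

Each entry is a convex combination of the components of $x$ and of $q_i^{k,l}/T_i^{k,l}\in[0,1]$, and the latter has weight at least $\theta r/2$. The assertions follow because val is monotone and changes by no more than the largest change in an entry. For the last one, use $|q_i^{k,l}-T_i^{k,l}x_i|\le1$. ∎

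When all holding times are one, $x^r$ is the normalized value of the game discounted at interest rate $r$.

The *mirror game* is obtained by interchanging the players and replacing $q$ by $T-q$. Its matrix (3) at $\mathbf 1-x$ is the negative transpose of $A_i(r,x)$. Guaranteeing $\mathbf 1-U$ in the mirror game is the same as guaranteeing $U$ for player 2. It therefore suffices to construct policies for player 1.

## 2. FROM ONE DISCOUNTED GAME TO AN UNDISCOUNTED POLICY

Split (3) as $A_i=B_i-C_i$, where

$$\begin{aligned}
B_i^{k,l}&=r\big(q_i^{k,l}+T_i^{k,l}(1-x_i)\big)+\sum_jP_{ij}^{k,l}(x_j-x_i)^+,\\
C_i^{k,l}&=rT_i^{k,l}+\sum_jP_{ij}^{k,l}(x_i-x_j)^+ .
\end{aligned}\tag{5}$$

Note that $C_i^{k,l}\ge\theta r$. Let $f=[f_{ik}]$ be a tableau of nonnegative weights, with at least one positive weight in each state, and write $(fB_i)_l=\sum_kf_{ik}B_i^{k,l}$.

For $0<\sigma\le1/(4N)$, we call $(r,x,f)$ a *σ-subsolution* if $x\in[0,1]^N$ and

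$$(fB_i)_l\ge(1-\sigma)(fC_i)_l,\qquad i\in\Omega,\ l\in L(i). \tag{6}$$

For example, $x^r$ together with optimal randomized actions in the games $A_i(r,x^r)$ is a σ-subsolution for every σ.

Fix a σ-subsolution, put $\delta=N\sigma$, and number the states so that $x_1\le\dots\le x_N$. Let $\eta_0=r$, and let $\eta_s=x_{s+1}-x_s$, $1\le s<N$, be the gaps. Then

$$B_i^{k,l}=\sum_{s=0}^{N-1}b_{is}^{k,l}\eta_s,\qquad C_i^{k,l}=\sum_{s=0}^{N-1}c_{is}^{k,l}\eta_s,$$

where $b_{i0}^{k,l}=q_i^{k,l}+T_i^{k,l}(1-x_i)$, $c_{i0}^{k,l}=T_i^{k,l}$, and

$$\begin{aligned}
b_{is}^{k,l}&=\textstyle\sum_{j>s}P_{ij}^{k,l},& c_{is}^{k,l}&=0, && s\ge i;\\
b_{is}^{k,l}&=0,& c_{is}^{k,l}&=\textstyle\sum_{j\le s}P_{ij}^{k,l}, && 1\le s<i.
\end{aligned}$$

Every $b$ lies in $[0,2]$, and every nonzero $c$ is at least $p$.

For given $(i,l)$, the sum $(fB_i)_l$ consists of at most $mN$ *gain terms* $f_{ik}b_{is}^{k,l}\eta_s$. Likewise $(fC_i)_l$ consists of *loss terms* $f_{ik}c_{is}^{k,l}\eta_s$. Call a gain term *essential* if it is at least $\sigma(fB_i)_l/(mN)$. The other gain terms add up to at most $\sigma(fB_i)_l$. With $\gamma=(1-\sigma)^2$, (6) therefore gives

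$$\text{sum of the essential gain terms of }(i,l)\ \ge\ \gamma\,(fC_i)_l. \tag{7}$$

The test is the following linear system in real unknowns $\alpha_{ik}$, $\beta_{il}$, $e_s$:

$$\begin{aligned}
\alpha_{ik}+e_s&\le\beta_{il} &&\text{if the gain term } f_{ik}b_{is}^{k,l}\eta_s\text{ is essential},\\
\alpha_{ik}+e_s&\ge\beta_{il} &&\text{if the loss term } f_{ik}c_{is}^{k,l}\eta_s\text{ is nonzero},\\
e_s&\ge0 &&\text{if } s\ge1,\\
e_s&\le0 &&\text{if } s\ge1\text{ and }\eta_s\ge\sigma,\\
e_0&=1.
\end{aligned}\tag{8}$$

A solution allows us to pass from the interest rate $r$ to every smaller rate $rt$.

LEMMA 2. *Let $(\alpha,\beta,e)$ solve (8). For $0<t\le1$ put*

$$y_j(t)=x_1+\sum_{1\le s<j}\gamma^{N-s}\eta_st^{e_s}.$$

*Then $x-3\delta\mathbf 1\le y(t)\le x$, and for all $i$ and $l$,*

$$\sum_kf_{ik}t^{\alpha_{ik}}\Big\{rt\big[q_i^{k,l}-T_i^{k,l}(x_i-2\delta)\big]+\sum_jP_{ij}^{k,l}\big(y_j(t)-y_i(t)\big)\Big\}\ge0. \tag{9}$$

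*Proof.* We have $x_j-y_j(t)=\sum_{1\le s<j}\eta_s(1-\gamma^{N-s}t^{e_s})\ge0$. Gaps below σ contribute at most δ to this sum. The other gaps have $e_s=0$, so they contribute at most $1-\gamma^N\le2\delta$.

Next multiply each gain and loss term of $(i,l)$ by $t^{\alpha_{ik}+e_s}$. By (8), this factor is at least $t^{\beta_{il}}$ for essential gains and at most $t^{\beta_{il}}$ for nonzero losses. Hence (7) implies

$$\sum_kf_{ik}t^{\alpha_{ik}}\sum_{s=0}^{N-1}\big(b_{is}^{k,l}-\gamma c_{is}^{k,l}\big)\eta_st^{e_s}\ge0. \tag{10}$$

Drop the superscripts $k,l$. For $s\ge1$, $b_{is}$ vanishes unless $s\ge i$, and $c_{is}$ vanishes unless $s\le i-1$. Thus

$$\sum_jP_{ij}\big(y_j(t)-y_i(t)\big)=\sum_{s\ge1}(b_{is}-c_{is})\gamma^{N-s}\eta_st^{e_s}\ \ge\ \gamma^{N-i}\sum_{s\ge1}(b_{is}-\gamma c_{is})\eta_st^{e_s}.$$

For $s=0$ we have $\eta_0t^{e_0}=rt$ and

$$q_i-T_i(x_i-2\delta)=b_{i0}-(1-2\delta)c_{i0}\ \ge\ \gamma^{N-i}(b_{i0}-\gamma c_{i0}).$$

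So the left side of (9) is at least $\gamma^{N-i}$ times the left side of (10). ∎

We now attach a policy to a solution of (8). Let $\kappa$ be the smallest positive number among $e_0,\dots,e_{N-1}$, and let $\bar e$ be the largest. Thus $\kappa\le1\le\bar e$. Put $\nu=1+\kappa$, and choose numbers $z^*$ and $d_i$ with

$$z^*\ge\big(20\,\bar e/(r\delta)\big)^{1/\kappa^2},\qquad x_i-4\delta\le d_i\le x_i-3\delta. \tag{11}$$

The *counter policy* $\phi$ starts with $z_1=z^*$. In stage $n$, in state $i=i_n$, it is given by

$$\Pr\{\text{action }k\}\ \text{proportional to}\ f_{ik}\,z_n^{-\nu\alpha_{ik}},\qquad z_{n+1}=\max\{z^*,\ z_n+q_n-T_nd_{i}\}. \tag{12}$$

THEOREM 1. *Let $(r,x,f)$ be a σ-subsolution.*

(a) *For any solution of (8), the counter policy guarantees $x-8N\sigma\mathbf 1$. If all holding times are one, its expected reward in the first $M$ stages from state $i$ is moreover at least $M(x_i-8N\sigma)$ minus a constant independent of $M$ and of the opponent's policy.*

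(b) *The system (8) has a solution whenever $r<\big(\min\{p,\ \sigma/(4mN)\}\big)^{\Delta}$.*

*Proof.* (a) For $z\ge z^*$ put

$$\lambda(z)=rz^{-\nu},\qquad W_j(z)=y_j(z^{-\nu})-rz^{-\kappa}/\kappa .$$

By (11), $z^\kappa\ge(20/\delta)^{1/\kappa}\ge1/(\delta\kappa)$. Lemma 2 then gives

$$x_j-4\delta\le W_j(z)\le x_j. \tag{13}$$

Since $\sum_{s\ge1}\eta_s\le1$ and $\nu\kappa+1-\nu=\kappa^2$,

$$|W_j'(z)-\lambda(z)|\le2\bar e\,z^{-\nu\kappa-1}=(2\bar e/r)\,z^{-\kappa^2}\lambda(z)\le\delta\lambda(z)/10 .$$

Suppose $u,z\ge z^*$ and $|u-z|\le2$. As $z^*\ge20/\delta$ and $\nu\le 2$, the ratio $\lambda(u)/\lambda(z)$ is within $\delta/4$ of one. Therefore

$$|W_j'(u)-\lambda(z)|\le\delta\lambda(z)/2. \tag{14}$$

Let $\zeta_n=z_{n+1}-z_n-(q_n-T_nd_{i_n})\ge0$ be the amount added by the maximum in (12). Since $|d_i|\le1$, we have $|z_{n+1}-z_n|\le2T_n\le2$. By (14) and the mean value theorem, for every $j$,

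$$\begin{aligned}
W_j(z_{n+1})-W_j(z_n)&\ge\lambda(z_n)\,(z_{n+1}-z_n-\delta T_n)\\
&\ge\lambda(z_n)\big[q_n-T_n(x_{i_n}-2\delta)+\zeta_n\big].
\end{aligned}\tag{15}$$

Fix a policy of player 2, let $\mathcal F_n$ be the history before the actions of stage $n$, and put $Z_n=W_{i_n}(z_n)$. With $t=z_n^{-\nu}$ we have $rt=\lambda(z_n)$ and

$$Z_{n+1}-Z_n=\big[W_{i_{n+1}}(z_{n+1})-W_{i_{n+1}}(z_n)\big]+\big[y_{i_{n+1}}(t)-y_{i_n}(t)\big].$$

Combining (15) with (9), which holds for every action of player 2, gives

$$E[Z_{n+1}-Z_n\mid\mathcal F_n]\ge E[\lambda(z_n)\zeta_n\mid\mathcal F_n]\ge0 .$$

Thus $Z_n$ is a submartingale with values in $[-1,1]$. It converges almost surely to a limit $Z_\infty$, and by (13), $EZ_\infty\ge Z_1\ge x_{i_1}-4\delta$.

Furthermore, $\zeta_n>0$ only if $z_n\le z^*+2$. Hence $\zeta=\sum_n\zeta_n$ satisfies $E\zeta\le2/\lambda(z^*+2)$. Summing the definition of $\zeta_n$, and using $z_{M+1}\ge z_1$, (11) and (13), we obtain

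$$\sum_{n\le M}q_n\ \ge\ \sum_{n\le M}T_nd_{i_n}-\zeta\ \ge\ \sum_{n\le M}T_n(Z_n-4\delta)-\zeta. \tag{16}$$

Divide by $\sum_{n\le M}T_n$. The lower limit in (2) is almost surely at least $Z_\infty-4\delta$, which proves the guarantee. The assertion about $M$ stages follows by taking expectations in (16).

(b) Write the inequalities of (8), omitting $e_0=1$, as $Gw\le0$ with $w=(\alpha,\beta,e)$. There are at most $n_0=N(2m+1)$ unknowns. Consider the point $\hat w$ given by

$$\hat\alpha_{ik}=-\ln f_{ik},\qquad \hat\beta_{il}=-\ln\,(fC_i)_l,\qquad \hat e_s=-\ln\eta_s,$$

with the value $0$ in case $f_{ik}=0$ or $\eta_s=0$.

For an essential gain term, (6) and $b\le2$ give $f_{ik}\eta_s\ge\sigma(fC_i)_l/(4mN)$. For a nonzero loss term, $c\ge p$ gives $f_{ik}\eta_s\le(fC_i)_l/p$. Also $\hat e_s\ge0$, and $\hat e_s\le\ln(1/\sigma)$ if $\eta_s\ge\sigma$. Hence every component of $G\hat w$ is at most

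$$\chi=\ln\max\{1/p,\ 4mN/\sigma\}.$$

Suppose (8) has no solution. Then $Gw\le0$ implies $e_0\le0$. By the theorems of Farkas and Carathéodory, the linear form $e_0$ is a nonnegative combination of at most $n_0$ linearly independent rows of $G$. By Cramer's rule, each multiplier is, up to sign, a minor of $G$ divided by a nonzero integer.

We bound these minors. In the α- and β-columns, each row has at most one entry $+1$ and one entry $-1$, so this part of $G$ is totally unimodular. In the $e$-columns, each row has at most one nonzero entry, which is $\pm1$.

Take a square submatrix with $j\le N$ $e$-columns. Write each of these columns as a sum of signed unit vectors, and expand the determinant. Every resulting determinant is $0$ or $\pm1$. Their number is a product of $j$ integers with sum at most $n_0$. For $j\ge1$ it is thus at most $(n_0/j)^j\le(2m+1)^N$, since $(n_0/j)^j$ increases for $j\le n_0/3$. For $j=0$ it is one.

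The multipliers therefore add up to at most $\Delta$. Evaluating the combination at $\hat w$ gives $\ln(1/r)=\hat e_0\le\Delta\chi$, contrary to the assumption on $r$. ∎

COROLLARY 1. *Every finite SRG has a value $g^*$, and*

$$\|x^r-g^*\|\le32\,mN^2\,r^{1/\Delta}\qquad\text{for } r<p^\Delta .$$

*Proof.* Suppose $4mNr^{1/\Delta}<\sigma\le1/(4N)$. Apply Theorem 1 to $x^r$, and to $\mathbf 1-x^r$ in the mirror game. The players can then guarantee $x^r-8N\sigma\mathbf 1$ and $x^r+8N\sigma\mathbf 1$. Letting $r$ and σ tend to zero shows that the value exists. Letting σ decrease to $4mNr^{1/\Delta}$ gives the estimate. If there is no such σ, the estimate is trivial. ∎

Existence of the value is in substance the theorem of [13]. Here it is obtained without Puiseux series.

*Remark 1.* In the Big Match, states 1 and 3 are absorbing with rewards 0 and 1. In state 2, player 1 may *continue*, earning 1 or 0 according to the column. He may also *stop*, earning (say) $\tfrac12$ and moving to state 1 or 3 respectively.

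Here $x^r=(0,\tfrac12,1)$, with weights $1$ and $r$ on the two actions. For $r\le\sigma/6$, system (8) is solved by $e_1=e_2=0$, all $\beta=1$, $\alpha=1$ for stopping and $\alpha=0$ otherwise. Policy (12) then stops with odds $r/z_n^2$. This is the inverse-square rule of [6].

## 3. A MODIFIED VALUE-ITERATION METHOD FOR ALL FINITE SRGs

As in Bather [4], Hordijk and Tijms [11] and [8], we let the interest rate decrease during the iteration. Fix $0<a<1$ and $x(1)\in[0,1]^N$, and define

$$x(n+1)_i=x(n)_i+\tfrac12\operatorname{val}A_i(r_n,x(n)),\qquad r_n=n^{-a}. \tag{17}$$

Unlike the data-transformation of Schweitzer [17], this scheme does not divide the matrix entries by the holding times. For this reason (SEP) plays no role.

Let $R_n=\max_i|\operatorname{val}A_i(r_n,x(n))|$. Let $f(n)$ and $h(n)$ be tableaux of optimal randomized actions for players 1 and 2 in these $N$ matrix games.

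LEMMA 3. *$R_n\le\Gamma/n$, where $\Gamma=2(4/\theta)^{1/(1-a)}$.*

*Proof.* Since $R_n=2\|x(n+1)-x(n)\|\le2$, the bound holds for $n\le\Gamma/2$. For larger $n$ we have $\theta r_n/4\ge1/n$. Lemma 1 gives

$$R_n\le(1-\theta r_n/2)R_{n-1}+r_{n-1}-r_n .$$

Now $r_{n-1}-r_n\le2r_n/(n-1)$ and $\Gamma\ge8/\theta$. By induction,

$$R_n\le\Gamma(1-\theta r_n/4)/(n-1)\le\Gamma/n .\qquad∎$$

Since $C_i^{k,l}\ge\theta r_n$, the triple $(r_n,x(n),f(n))$ is a σ-subsolution whenever

$$R_n/(\theta r_n)\le\sigma\le1/(4N). \tag{18}$$

Let $\sigma_n$ be the smallest of $2^{-1},\dots,2^{-n}$ that satisfies (18) and makes (8) solvable. Put $D(n)=x(n)-8N\sigma_n\mathbf 1$, and let $\phi_n$ be a corresponding counter policy. If there is no such number, put $D(n)=0$ and let $\phi_n$ be arbitrary.

The same construction in the mirror game, applied to $(r_n,\mathbf 1-x(n),h(n))$, gives a policy $\psi_n$ and a vector $U(n)=x(n)+8N\sigma_n'\mathbf 1$. The default in that case is $U(n)=\mathbf 1$.

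THEOREM 2. *The following hold in every finite SRG.*

(a) *For each $n$, $\phi_n$ guarantees $D(n)$ and $\psi_n$ guarantees $U(n)$. In particular $D(n)\le g^*\le U(n)$.*

(b) *$\|U(n)-D(n)\|=O(n^{-a/\Delta}+n^{a-1})$, with a constant that depends only on $N$, $m$, $p$ and $a$.*

(c) *Suppose that the optimality equation*

$$v_i=\operatorname{val}\Big[q_i^{k,l}-gT_i^{k,l}+\sum_jP_{ij}^{k,l}v_j\Big],\qquad i\in\Omega, \tag{19}$$

*has a solution with scalar $g$. Then $\|U(n)-D(n)\|=O(n^{-a}+n^{a-1})$, and the stationary policies $f(n)$ and $h(n)$ are $\epsilon_n$-optimal with $\epsilon_n$ of the same order.*

*Proof.* Part (a) is Theorem 1(a).

(b) By Lemma 3, $R_n/(\theta r_n)=O(n^{a-1})$. Once $r_n<p^\Delta$, Theorem 1(b) shows that (8) is solvable for every $\sigma>4mNr_n^{1/\Delta}$ that satisfies (18). Hence $\sigma_n$ and $\sigma_n'$ exist for large $n$ and have the stated order.

(c) Put $x^\pm=g\mathbf 1+r(v\pm\|v\|\mathbf 1)$. Then

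$$A_i^{k,l}(r,x^\pm)=r\Big[q_i^{k,l}-gT_i^{k,l}+\sum_jP_{ij}^{k,l}v_j-v_i\Big]-r^2T_i^{k,l}(v_i\pm\|v\|).$$

By (19), $Q_rx^-\ge x^-$ and $Q_rx^+\le x^+$. Lemma 1 gives $x^-\le x^r\le x^+$.

By (4) and Lemma 3, all gaps of $x(n)$ are therefore $O(n^{-a}+n^{a-1})$. For large $n$, choose σ of this order that satisfies (18) and exceeds every gap. Then (8) is solved by taking all $\alpha_{ik}=0$ and all $\beta_{il}=e_s=1$. For this solution, the policy (12) is $f(n)$ itself. The same argument applies to the mirror game. ∎

*Remark 2.* Equation (19) is solvable under (H1) (see [8, Section 4]), so part (c) covers the case left open there. In general the method can be very slow. Even with two actions per player, $r$ may have to be doubly exponentially small in $N$ before $x^r$ is within $1/4$ of $g^*$ (see [3, Section 1]). The algorithm does not use $\Delta$, however. It stops as soon as the computed iterate passes the test.

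We collect the steps for a prescribed accuracy.

**Algorithm 1**

*Step 0.* Choose $0<a<1$, $0<\epsilon\le1$ and $x(1)\in[0,1]^N$. Put $\sigma=\epsilon/(16N)$ and $n=1$.

*Step 1.* Solve the $N$ matrix games in (17), obtaining $x(n+1)$, $R_n$, $f(n)$ and $h(n)$.

*Step 2.* If (18) holds and (8) is solvable for both players, stop. The value lies between $x(n)-\tfrac\epsilon2\mathbf 1$ and $x(n)+\tfrac\epsilon2\mathbf 1$, and the two policies (12) are ε-optimal. Otherwise replace $n$ by $n+1$ and go to Step 1.

## 4. ε-OPTIMAL POLICIES IN POLYNOMIAL TIME

In this section $P$, $q$ and $T$ are rational numbers written in binary. The interest rate in Theorem 1(b) can be taken as $2^{-R}$, where the integer $R$ has polynomially many digits. We need a σ-subsolution at this rate. An approximation of $x^r$ to polynomially many binary places is not enough, because (6) depends on the relative sizes of gaps that can be as small as $r$.

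By a *list* we mean a number given as a sum of terms $\pm2^c$, with the integers $c$ written in binary. Lists can be added, multiplied and compared in polynomial time [3, Section 2]. Rational coefficients are handled by clearing denominators. An integer is *$(J,S)$-sparse* if it is a sum of at most $S$ such terms with $0\le c\le J$.

We use the following two results. The first is an adaptation, made in [3], of a search method due to OpenAI.

(F1) [3, Theorem 2.5]. Let $\Lambda:\mathbb Z^N\to\{-1,1\}^N$. Call $(\chi,w)\in\{-1,1\}\times\mathbb Z^N$ *consistent* with Λ if, for all $u\in\mathbb Z^N$ and all $i$,

$$\chi(w_i-u_i)=\max_j\chi(w_j-u_j)\ge0\quad\text{implies}\quad\Lambda_i(u)=\chi .$$

There is a deterministic algorithm that, given $N,J,S$ and query access to Λ, returns $u\in\mathbb Z^N$ with $\chi(w-u)\le0$ for every consistent pair whose entries $w_i$ are $(J,S)$-sparse. Queries and output are lists with nonnegative exponents. Their lengths, the number of queries and the running time (apart from answering queries) are polynomial in $N$, $S$ and the binary length of $J$.

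(F2) [3, Lemma 5.1]. Let $W$ be an integer matrix whose entries are lists, let $|W|$ be its entrywise absolute value, and let $\omega=2^{-n}$ with $n$ in unary. One can compute in polynomial time a sign that is $+1$ if $\operatorname{val}(W-\omega|W|)\ge1$ and is $-1$ if $\operatorname{val}(W+\omega|W|)\le-1$.

We first turn (F2) into a method for finding weights. For matrices $B\ge0$ and $C>0$ and a nonzero weight vector $f\ge0$, let

$$\mu(f)=\min\Big\{1,\ \min_l\frac{(fB)_l}{(fC)_l}\Big\},\qquad \mu^*=\max_f\mu(f).$$

LEMMA 4. *Suppose the entries of $B$ and $C$ are lists and $n$ is given in unary. One can compute in polynomial time a vector $f$ of positive lists with $\mu(f)\ge\mu^*-2^{-n}$.*

*Proof.* Let $\omega=2^{-n'}$, with $n'$ to be chosen. We first approximate $\mu^*$. Scale $B$ and $C$ by a common power of two so that $\omega B$ and $\omega C$ are integral. Then every entry of $\omega C$ is at least one.

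For a multiple $\xi\in[0,1]$ of ω, apply (F2) to $W=B-\xi C$, noting that $|W|\le B+C$. If $\mu^*\ge\xi+3\omega$, an optimal randomized action $f$ satisfies, in every column,

$$f(W-\omega|W|)\ge\big[(1-\omega)\mu^*-\xi-\omega\big]fC\ge\omega fC\ge1 .$$

If $\mu^*\le\xi-3\omega$, every randomized action has a column in which $fB\le\mu^*fC$. In that column

$$f(W+\omega|W|)\le\big[(1+\omega)\mu^*-\xi+\omega\big]fC\le-1 .$$

Bisection on ξ therefore finds $\mu^*$ to within $4\omega$.

Next we merge the first two rows. Choose $J\ge0$ with $2^{1-J}\max C\le\omega\min C$. Add $2^{-J}$ to the first two weights of an optimal randomized action. This does not decrease $fB$, and it multiplies $fC$ by at most $1+\omega$. At a loss of ω we may thus require $2^{-J-1}\le f_2/f_1\le2^{J+1}$.

The restriction $cf_1\le f_2\le c'f_1$ amounts to replacing the first two rows, in both matrices, by

$$(\text{row }1)+c\,(\text{row }2)\quad\text{and}\quad(\text{row }1)+c'(\text{row }2).$$

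So the restricted optimum can also be found to within $4\omega$. Bisect the ordered set of numbers in $[2^{-J-1},2^{J+1}]$ that have at most $n'+1$ significant binary digits. At each step keep the subinterval with the larger estimate, which loses at most $8\omega$.

After $O(n'+\log(J+2))$ steps we have $c'/c\le1+\omega$. Fixing $f_2=cf_1$ then loses at most ω more, and it removes one row.

Repeat, always taking the merged row as row 1, until a single row remains. In each round $J$ increases to at most $2J+2$, so its binary length stays polynomial. Row 2 is always an original row, so the lists grow additively. The total loss is ω times a polynomial in $n'$ and the input length. A polynomially large $n'$ therefore suffices. ∎

The algorithm of (F1) only places its output between sparse bounds. In the next lemma we round the differences $x_j-x_i$ in such a way that two of these bounds nearly coincide, and the lower one is a subsolution.

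LEMMA 5. *Let $r=2^{-R}$ with $R$ in binary, and let $\sigma\le1/(4N)$ be a power of two. A σ-subsolution $(r,x,f)$ with $x\ge x^r$, whose entries are lists, can be computed in time polynomial in the size of the game, the length of $R$ and $\log(1/\sigma)$.*

*Proof.* *Rounding.* Put $\omega=\sigma/8=2^{-n}$, and choose an integer $H$ of polynomial length with $2^{-H}\le\omega\theta r$. Let $F$ be the set of multiples of $2^{-H}$ in $[-1,1]$ that have at most $n+1$ significant binary digits.

Let $\langle d\rangle$ be the largest element of $F$ not exceeding $d$, with $\langle d\rangle=-\infty$ if $d<-1$. For a list $d$ it is found by bisection in $F$. We have

$$d-\omega|d|-2^{-H}\le\langle d\rangle\le d,\qquad |d|\le1. \tag{20}$$

Set $x_0=1$. The *profile* of $x\in E^N$ at $i$ is $\pi^i(x)=(\langle x_j-x_i\rangle)_{j=0}^N$. A profile is *proper* if its entries are finite and its entry for $j=0$ is nonnegative.

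The matrices (5) depend on $x$ only through the differences $x_j-x_i$, $0\le j\le N$. Substitute a proper profile π for these differences, and call the resulting matrices $\tilde B_i,\tilde C_i$. Let $\mu_i(\pi)$ be their number $\mu^*$. For improper π put $\mu_i(\pi)=0$. Then $\mu_i$ is nondecreasing in π.

At $x=x^r$, (20) and $C_i\ge\theta r$ give

$$\tilde B_i\ge(1-\omega)B_i-2\omega C_i,\qquad \tilde C_i\le(1+2\omega)C_i .$$

Since $\operatorname{val}(B_i-C_i)=0$, it follows that

$$\mu_i(\pi^i(x^r))\ge(1-3\omega)/(1+2\omega)\ge1-5\omega. \tag{21}$$

Using Lemma 4 with accuracy ω, we obtain a polynomial *local test*. It accepts every profile with $\mu_i\ge1-5\omega$, and accepts only profiles with $\mu_i\ge1-6\omega$.

*The oracle.* Run (F1) with $J=H+N$ and $S=N(n+2)+1$. To answer component $i$ of a query $u$, consider $\pi=\pi^i(2^{-J}u)$.

- Accept π if it is at least some profile accepted earlier at $i$.
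- Reject π if it is at most some profile rejected earlier at $i$.
- Otherwise use the local test.

Answer $+1$ on acceptance and $-1$ on rejection. By induction, no accepted profile is at most a rejected one, so the first two rules never conflict. Also by induction, all accepted profiles have $\mu_i\ge1-6\omega$ and all rejected ones have $\mu_i<1-5\omega$.

Let $Y_i$ consist of the profiles that have $\mu_i\ge1-5\omega$ or are at least some accepted profile. This set is closed upwards and contains no rejected profile, and $\mu_i\ge1-6\omega$ throughout it. Hence all answers given so far agree with the fixed function

$$\Lambda_i(u)=+1\iff\pi^i(2^{-J}u)\in Y_i .$$

This is true at every point of the run, so the time bound of (F1) applies. From now on, $Y_i$ and Λ refer to the end of the run. The algorithm is deterministic, so its output is the one it would give for this Λ.

*Two sparse bounds.* Let

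$$X=\{x\in E^N:\ \pi^i(x)\in Y_i\text{ for all }i\}.$$

As $Y_i$ is closed upwards, the condition at $i$ says that for some $\pi\in Y_i$ we have $x_j-x_i\ge\pi_j$ for all $j$. Thus $X$ is a closed set, and it contains the componentwise maximum of any two of its points. It is bounded above by $\mathbf 1$, and it contains $x^r$ by (21). It therefore has a greatest element $\hat x$, with $x^r\le\hat x\le\mathbf 1$.

Let $\Omega'\subseteq\Omega$ be nonempty, and raise $\hat x$ by $\xi>0$ on $\Omega'$. The resulting profiles are the same for all sufficiently small ξ. The raised vector is not in $X$, while the profiles at states outside $\Omega'$ do not decrease. So the profile at some $i\in\Omega'$ leaves $Y_i$. Since an arbitrarily small ξ changes this profile, $\hat x_j-\hat x_i\in F$ for some $j\in\{0,\dots,N\}\setminus\Omega'$.

Start with $\Omega'=\Omega$, remove such a state $i$, and repeat. Number the states in the order of removal. Each $\hat x_i$ then differs by an element of $F$ from some $\hat x_j$ with $0\le j<i$. In particular, every $\hat x_i$ is a multiple of $2^{-H}$. Put

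$$\bar x_i=\hat x_i+i\,2^{-J}.$$

Both $2^J\hat x$ and $2^J\bar x$ have $(J,S)$-sparse entries.

Compare $\bar x_j-\bar x_i$ with $\hat x_j-\hat x_i$. It is smaller for $j<i$ and no smaller for $j\ge i$, and in either case the change is less than $2^{-H}$. The numbers $\hat x_j-\hat x_i$ and the elements of $F$ are all multiples of $2^{-H}$. Hence $\pi^i(\bar x)$ equals the profile at $i$ obtained by slightly raising $\hat x$ on $\{i,\dots,N\}$. Therefore $\pi^i(\bar x)\notin Y_i$ for every $i$.

*Conclusion.* Suppose $\hat x_i-x_i=\max_{j\in\Omega}(\hat x_j-x_j)\ge0$. Then $x_j-x_i\ge\hat x_j-\hat x_i$ for $0\le j\le N$, so $\pi^i(x)\in Y_i$. Thus $(1,2^J\hat x)$ is consistent with Λ. Reversing the inequalities shows that $(-1,2^J\bar x)$ is consistent as well.

The output $u$ of (F1) therefore satisfies $2^J\hat x\le u\le2^J\hat x+N\mathbf 1$. Rounding its entries down to multiples of $2^N$ recovers $2^J\hat x$ exactly. The remainders depend only on the terms with exponent below $N$, so this takes polynomial time.

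Finally apply Lemma 4, with accuracy ω, to each profile of $\hat x$. It returns weights with $f\tilde B_i\ge(1-7\omega)f\tilde C_i$. At $\hat x$ we have $B_i\ge\tilde B_i$ and $C_i\le\tilde C_i$, so (6) holds. ∎

THEOREM 3. *There is a deterministic algorithm that, given a finite SRG with rational data and $\epsilon=2^{-n}$, computes rational vectors $D\le g^*\le U$ with $\|U-D\|\le\epsilon$, and descriptions of counter policies for players 1 and 2 that guarantee $D$ and $U$. Its running time is polynomial in the size of the game and $n$.*

*Each description consists of the parameters of (12): the rational numbers $\alpha_{ik}$, $\nu$ and $d_i$, the weights $f_{ik}$ as lists, and the integer $\log_2z^*$.*

*Proof.* Let σ be the largest power of two with $18N\sigma\le\epsilon$. Let $n'$ be the least integer with $2^{-n'}<\min\{p,\sigma/(4mN)\}$, and put $R=n'\Delta$. This integer has polynomial length. Lemma 5 gives a σ-subsolution with $r=2^{-R}$ and $x\ge x^r$.

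Sorting the $x_i$ and identifying the constraints of (8) take polynomially many operations on lists of polynomial length. The system has polynomial size and coefficients $0,\pm1$, and it is solvable by Theorem 1(b). Linear programming finds a rational solution of polynomial length in polynomial time.

In (11), take $d_i$ to be a multiple of σ, and take $z^*$ to be a power of two. Its exponent can be chosen of polynomial length, because $R$, $\kappa$ and $\bar e$ have polynomial length.

Put $D_i=d_i-5N\sigma$. Then

$$x^r-9N\sigma\mathbf 1\le D\le x-8N\sigma\mathbf 1,$$

so the counter policy guarantees $D$ by Theorem 1(a). In the same way, the mirror game gives a policy of player 2 that guarantees a vector $U\le x^r+9N\sigma\mathbf 1$. ∎

*Remark 3.* The theorem bounds the time needed to compute the policies. The number of stages before their average return approaches the value may still be doubly exponential.

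**Algorithm 2**

*Step 0.* Choose σ and $R$ as in the proof of Theorem 3.

*Step 1.* Compute a σ-subsolution at $r=2^{-R}$ by Lemma 5.

*Step 2.* Solve (8), choose the parameters (11), and output the policy (12) and the bound $D$.

*Step 3.* Repeat Steps 1 and 2 for the mirror game.

## 5. APPENDIX: ON THE RATIO-OF-EXPECTATIONS CRITERION

In [8], a pair of policies is evaluated by the limit of

$$E\sum_{n\le M}\rho_n\Big/E\sum_{n\le M}\tau_n. \tag{22}$$

We use the lower limit for player 1's guarantee and the upper limit for player 2's.

If all holding times are one, the guarantees proved above also hold for (22), by the second assertion of Theorem 1(a).

For general holding times, take expectations in the first inequality of (16). It shows that the counter policy guarantees $\min_jx_j-4N\sigma$ under (22). So whenever $g^*$ is independent of the initial state, it is also the value for (22), and both algorithms yield ε-optimal policies for that criterion.

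In the remaining case the two criteria may have different values, but (22) reduces to the discrete-time problem. Fix the initial state $i$. Let $w(c)$ be the value at $i$ of the ordinary stochastic game with rewards $q-cT$. Then $w(0)\ge0\ge w(1)$, and

$$\theta(c'-c)\le w(c)-w(c')\le c'-c\qquad\text{for }c<c'.$$

Thus $w$ has a unique zero, which lies in $[0,1]$.

Suppose $|w(c)|\le\epsilon$. By Fatou's lemma, an ε-optimal policy of player 1 in this auxiliary game ensures

$$\liminf_{M\to\infty}\ M^{-1}E\sum_{n\le M}(q_n-cT_n)\ge-2\epsilon .$$

It therefore guarantees $c-2\epsilon/\theta$ under (22). Likewise player 2 can guarantee $c+2\epsilon/\theta$. Hence the zero of $w$ is the value for (22) at state $i$.

For rational data, such a $c$ is found by bisection, using the bounds of Theorem 3. So ε-optimal policies for (22) can also be computed in polynomial time, for each given initial state.
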